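# STABILITY THRESHOLD AND OPTIMAL CONVERGENCE RATES OF A DC ALGORITHM FOR A ONE-DIMENSIONAL EPITAXIAL GROWTH MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the linear DC algorithm for the epitaxial growth model without slope selection can be improved. We work in one space dimension, without space discretization, as the surface diffusion coefficient $\delta$ tends to zero. Let $L$ be the period, $A$ the stabilization parameter, $\lambda$ the time step and $\ell=\ln(L^2/\delta)$. The minimizers lose their stability when $A+\sqrt{2\delta/\lambda}$ falls below $(1+o(1))\pi^2/(8\ell^3)$. Below this threshold the iterates diverge for Baire generic initial data. The best local convergence factor over all $A$ and $\lambda$ is $1-\theta$ with $\theta\asymp\delta\ell^3/L^2$. If the implicit operator may be any positive Fourier multiplier of order four, the best linearized factor has $\theta\sim8(3+2\sqrt3)\sqrt{\delta\ell}/(\pi L)$, and explicit multipliers approach this value.

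**Key words.** Thin film epitaxy, model without slope selection, DC programming, stabilization, convergence to equilibrium, lower bounds, Fourier preconditioning.

## 1. Introduction

This paper deals with the growth model

$$h_t=-f(h_x)_x-\delta h_{xxxx},\qquad f(y)=\frac{y}{1+y^2},\tag{1}$$

where the film height $h$ is $L$-periodic and $\delta>0$. It is the $L^2$ gradient flow of

$$\mathcal J(h)=\frac12\int_0^L\left(\delta h_{xx}^2-\ln(1+h_x^2)\right)dx.$$

Chen et al. [1] introduced the linear scheme

$$\frac{h_{n+1}-h_n}{\lambda}-A(h_{n+1}-h_n)_{xx}+\delta(h_{n+1})_{xxxx}=-f((h_n)_x)_x.\tag{2}$$

It comes from a convex splitting when $A\ge1/8$ [6]. Khalfi, Pierre, Alaa and Guedda [7] interpreted it as a DC (difference of convex functions) algorithm. They proved, in dimensions one and two, that the whole sequence converges to a critical point for all $A\ge1/8$ and $\lambda>0$. They give no rate, and they point out the cost of the long computations needed to reach equilibrium.

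The size of the stabilization has mostly been studied through sufficient conditions for energy decay; see [6, 9], and [10] for an unstabilized multistep scheme. Critical time steps near constant states of phase field models are studied in [11]. The slowing of interfaces by convex splitting is analyzed in [2, 3] for other phase field models. For general DC problems, a lower complexity bound is obtained in [4] from a specially constructed objective. We know of no sharp stability threshold or rate bound for (2) at the minimizers of $\mathcal J$.

Our aim is to obtain both as $\delta/L^2\to0$. Set

$$\ell=\ln\frac{L^2}{\delta},\qquad \Theta=A+\sqrt{\frac{2\delta}{\lambda}},\qquad \Theta_*=\frac{\pi^2}{8\ell^3}.$$

We prove three results.

* If $\Theta\ge(1+o(1))\Theta_*$, the minimizers attract all nearby initial data. If $\Theta\le(1-o(1))\Theta_*$, the iterates diverge for generic initial data (Theorem 8).
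* Tuning $A$ and $\lambda$ improves the best local rate available for $A\ge1/8$ by a factor asymptotic to $\ell^3/\pi^2$, and no more. Asymptotically, a generic convergent orbit needs at least $cL^2/(\delta\ell^3)$ iterations per digit (Theorem 9).
* If the implicit operator is any positive Fourier multiplier of order four, the best linearized rate corresponds to about $L/\sqrt{\delta\ell}$ iterations per digit. We find the sharp constant and multipliers that approach it (Theorem 12).

The obstruction sits at the crest and the trough of the minimizer. There the coefficient $f'(h_x)$ forms a narrow potential with almost zero mean. As for weakly coupled Schrödinger operators [13], such a potential still binds. In (2), the bound state changes sign at each iteration.

Section 2 defines the convergence factor and relates it to the orbits. Section 3 studies the energy near its minimizers. Section 4 treats the DC algorithm and Section 5 treats general multipliers. Section 6 concludes.

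## 2. Formulation of the algorithms

Let $\mathcal H$ be the space of functions in $H^2_{per}$ with zero mean. We consider the iterations

$$h_{n+1}=T(h_n):=h_n-S^{-1}\mathcal J'(h_n).\tag{3}$$

Here $S$ is an *admissible multiplier*: its symbol is real and even, and $S(\xi)/\xi^4$ lies between two positive constants on the nonzero frequencies. The constants may depend on $S$. The DC algorithm (2) corresponds to $S(\xi)=1/\lambda+A\xi^2+\delta\xi^4$, where we allow every $A\ge0$ and $\lambda>0$. The first order exponential scheme of [6] is also of the form (3).

The map $T$ is smooth and globally Lipschitz on $\mathcal H$, and it commutes with translations. Its derivative $DT(h)=I-S^{-1}\mathcal J''(h)$ is self-adjoint for the norm $\|w\|_S=\langle Sw,w\rangle^{1/2}$.

We replace $x,h,S$ by $x/\sqrt\delta,\ h/\sqrt\delta,\ \delta S$. This preserves slopes, sets the diffusion coefficient to $1$, and changes the period to

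$$P=L/\sqrt\delta,\qquad\text{so that }\ \ell=2\ln P.$$

The DC symbol becomes $\varepsilon+Ak^2+k^4$ with $\varepsilon=\delta/\lambda$. All proofs use these variables, and $P$ is assumed large. Norms without a subscript are $L^2$ norms, and integrals without limits are over one period.

The steady states of (1) are well studied [8, 12]. We include a proof of the facts that we need.

**Lemma 1.** *The minimizers of $\mathcal J$ in $\mathcal H$ form a single circle $\mathcal C$ of translates of a function $h^*$. Its slope $u=h^*_x$ solves $u''+f(u)=0$ with minimal period $P$. At every other critical point, the form $\mathcal J''$ takes a negative value.*

*Proof.* The slope of a critical point solves $u''+f(u)=c$ and has zero mean. If $u=0$, then $\cos(2\pi x/P)$ is a negative direction. Otherwise $u$ oscillates between two values $-b<0<a$.

Suppose that $c>0$. Then $u'^2=W(u)$, where $W(y)=\text{const}-\ln(1+y^2)+2cy$. Since $W(y)>W(-y)$ for $y>0$, we have $a>b$. The odd function $G(y)=f(y)-y/(1+b^2)$ is positive on $(0,b)$ and negative on $(b,\infty)$. Hence $\int_{-b}^aG\,W^{-1/2}dy<0$. This contradicts $\int G(u)\,dx=cP>0$. The case $c<0$ is symmetric, so $c=0$.

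The solution with amplitude $a$ has minimal period

$$P(a)=4a\int_0^1\Lambda^{-1/2}dy,\qquad \Lambda=\ln\frac{1+a^2}{1+a^2y^2}=a^2\int_{y^2}^1\frac{dt}{1+a^2t}.\tag{4}$$

This increases strictly from $2\pi$ to infinity. So exactly one circle of critical points has minimal period $P$.

If the minimal period is smaller, let $v$ equal $u'$ on one minimal period starting at a zero of $u'$, and let $v=0$ elsewhere. Then $\int v=0$ and $\int(v'^2-f'(u)v^2)=0$. If $\mathcal J''$ were nonnegative, $-v''-f'(u)v$ would be constant. This is impossible because $v'$ jumps. Finally, minimizers exist [8], so they form the remaining circle. $\square$

We have $DT(h^*)h^*_x=h^*_x$. The **convergence factor** $\rho=\rho(S)$ is the spectral radius of $DT(h^*)$ on the $S$-orthogonal complement of $h^*_x$. A property is called *generic* if it holds outside a meagre subset of $\mathcal H$.

**Proposition 2.** *(a) Let $S$ be admissible with $\rho<1$. If $h_0$ is close enough to $\mathcal C$, then $h_n$ converges to some $h_\infty\in\mathcal C$, and $\limsup\|h_n-h_\infty\|_S^{1/n}\le\rho$.*

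*(b) Consider the DC algorithm, with any $A\ge0$ and $\lambda>0$. For generic $h_0$, either $(h_n)$ does not converge, or it converges to some $h_\infty\in\mathcal C$ with*

$$\rho\le\limsup_{n\to\infty}\|h_n-h_\infty\|_S^{1/n}\le1.$$

The proof of (b) follows the classical stable manifold argument; compare [5]. That argument needs $DT$ to have dense range. This is not automatic here, because $A+f'(h_x)$ can change sign when $A<1/8$.

**Lemma 3.** *For the DC algorithm, $DT^N(h)$ has dense range whenever $h$ is real analytic and $N\ge1$.*

*Proof.* The map $T$ preserves analyticity and $DT(h)$ is self-adjoint. It therefore suffices to prove that $DT(h)$ is injective. An element $w$ of its kernel is of class $C^1$ and solves

$$(\alpha w')'=\varepsilon w,\qquad\alpha=A+f'(h_x).$$

The function $\alpha$ is analytic and is positive where $h_x=0$. In particular it has finitely many zeros. On each component of $\{\alpha>0\}$, multiplying by $w$ and integrating gives $w=0$.

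Let $(x_0,x_1)$ be a component of $\{\alpha<0\}$ with $w(x_0)=0$. The function $|\alpha|w'^2+\varepsilon w^2$ vanishes at $x_0$ and has derivative $-|\alpha|'w'^2$. This derivative is nonpositive just to the right of $x_0$. Hence $w=0$ there, and then on all of $(x_0,x_1)$ by uniqueness for the ODE. Going around the circle gives $w=0$. $\square$

*Proof of Proposition 2.* (a) Let $h^*$ be a point of $\mathcal C$ nearest to $h$. Then $h-h^*$ is $S$-orthogonal to $h^*_x$. Consequently

$$\operatorname{dist}(Th,\mathcal C)\le(\rho+o(1))\operatorname{dist}(h,\mathcal C)$$

as $h$ approaches $\mathcal C$. Also $\|Th-h\|_S\le C\operatorname{dist}(h,\mathcal C)$. These two estimates prove (a).

(b) Let $\bar h$ be a critical point and let $r>0$. The operator $DT(\bar h)$ is compact. Let $\Pi$ be its spectral projection for the eigenvalues of modulus greater than $r$. Suppose there are such eigenvalues, and let $r'$ be the least of their moduli. Choose a closed ball $B$ around $\bar h$ on which $\|DT-DT(\bar h)\|\le\eta<(r'-r)/4$.

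If two orbits stay in $B$ and their difference satisfies $d_n=O(r^n)$, then

$$\|\Pi d_0\|_S\le\|(I-\Pi)d_0\|_S.\tag{5}$$

Indeed, the opposite inequality would persist for all $n$, and it would give $\|\Pi d_{n+1}\|_S\ge(r'-2\eta)\|\Pi d_n\|_S$.

Suppose first that $DT(\bar h)$ has an eigenvalue of modulus greater than $1$, and take $r=1$. The set of $h$ such that $T^nh\in B$ for all $n\ge N$ is closed. If it has interior, its interior contains a trigonometric polynomial $h$. By Lemma 3, we can choose $w$ with $DT^N(h)w$ close to a unit vector in the range of $\Pi$. For small $t\neq0$, the orbits of $T^Nh$ and $T^N(h+tw)$ then violate (5). So the set is nowhere dense.

Countably many open balls of this kind cover all such critical points. By Lemma 1, a generic convergent orbit therefore has its limit in $\mathcal C$, and this requires $\rho\le1$.

Now let $0<r<\rho\le1$ and $K\in\mathbb N$. It remains to show that the closed set

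$$Z=\{h:\ \operatorname{dist}(T^nh,\mathcal C)\le Kr^n\text{ for all }n\}$$

has empty interior. Orbits starting in $Z$ converge uniformly at rate $r^n$, so their limits depend continuously on the initial data. They also converge in $H^3$, since $T$ is continuous from $H^2$ to $H^3$.

Suppose that a trigonometric polynomial $h$ is interior to $Z$, and let $h^*$ be the limit of its orbit $(h_n)$. Let $w_\rho\perp h^*_x$ be a unit eigenvector whose eigenvalue has modulus $\rho$. Take $N$ large, and then take $w$ with $DT^N(h)w$ close to $w_\rho$. For small $t$, there is a shift $\sigma=\sigma(t)\to0$ such that the orbit of $g_t=(h+tw)(\cdot+\sigma)$ also tends to $h^*$. Both orbits stay in $B$ from time $N$ on, and their difference is $O(r^n)$. However,

$$T^Ng_t-h_N=t\,DT^N(h)w+\sigma\,(h_N)_x+o(|t|+|\sigma|).$$

Up to a small relative error, this equals $tw_\rho+\sigma h^*_x$, which lies in the range of $\Pi$. This contradicts (5). Taking the union over $K$ and rational $r$ completes the proof. $\square$

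## 3. The energy near its minimizers

From now on, asymptotic notation refers to $P\to\infty$. We normalize $u(0)=0<u'(0)$ and write

$$a=\max u,\qquad p=u',\qquad s=u'(0),\qquad \kappa=\frac1{1+a^2},\qquad V=f'(u)=\frac{1-u^2}{(1+u^2)^2}.$$

The function $u$ is odd and satisfies $u(x+P/2)=-u(x)$. It is increasing and concave on $[0,P/4]$. The first integral reads

$$e^{-p^2}=\kappa(1+u^2).\tag{6}$$

**Lemma 4.** *The following estimates hold.*

*(a) $P\sim\sqrt{8\pi}\,a$, $\ P'(a)\to\sqrt{8\pi}$, $\ s^2=\ell+O(1)$, $\ \|u\|^2\sim a^2P/\sqrt3$, and $\|u'\|^2\asymp P$.*

*(b) On $(0,P/4]$ we have $u\asymp x(1+p)$. For fixed $x_0>0$ and $x_0\le x\le P/4$, we have $1+p^2\asymp\ln(P/x)$. If moreover $P/x\to\infty$, then $p^2\sim2\ln(P/x)$ and $u\sim xp$.*

*(c) $p\ge c>0$ on $[0,P/8]$, and $p\sim s$ uniformly on $[0,\ell^2]$.*

*(d) For $1\le R\le P/8$,*

$$\int|V|\le\frac Cs,\qquad\int_{-P/4}^{P/4}f(u)^2\sim\frac{\pi}{2s},\qquad\int_{-R}^{R}\frac{f(u)^2}{p^2}\sim\frac{\pi}{2s^3}.$$

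*Proof.* (a) As $a\to\infty$, we have $\Lambda\to2\ln(1/y)$ in (4). For $a\ge1$,

$$\Lambda\ge\frac{1-y^2}2,\qquad 0\le a\,\partial_a\Lambda\le\frac{2(1-y^2)}{1+a^2y^2}.$$

Dominated convergence applies to (4), to its derivative, and to $\|u\|^2=4a^3\int_0^1y^2\Lambda^{-1/2}dy$. This gives the first four claims. For the last one, use $\int u'^2=\int uf(u)\le P$ and $\int|u'|=4a$.

(b) Concavity gives $u\ge xp$ and $u\ge4ax/P$. Let $0<\eta<1$. By (6), while $u$ rises from $\eta u(x)$ to $u(x)$, the square of its derivative is at most $p(x)^2+2\ln(1/\eta)$. Hence

$$(1-\eta)u\le x\sqrt{p^2+2\ln(1/\eta)}.$$

Thus $u\asymp x(1+p)$, and $u\sim xp$ when $p\to\infty$. For $x\ge x_0$, (6) now gives $p^2+2\ln(1+p)=2\ln(P/x)+O(1)$, and (b) follows.

(c) We have $p(P/8)=\int_{P/8}^{P/4}f(u)\ge Pf(a)/8\ge c$. The second claim follows from (6) and $u\le sx$.

(d) On $|x|\le\ell^2$, use $dx=(1+o(1))\,du/s$, together with $|V|\le(1+u^2)^{-1}$ and $\int_{\mathbb R}f^2=\pi/2$. The region $\ell^2\le|x|\le P/8$ contributes $O(\ell^{-5/2})$, by (c). In the first two integrals, the region $P/8\le|x|\le P/4$ contributes $O(1/P)$. $\square$

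We describe a perturbation $w\in\mathcal H$ by its slope $v=w'$. With $\hat v_k=P^{-1}\int ve^{-ikx}$ and $m(k)=S(k)/k^2$, set

$$Q(v)=\int(v'^2-Vv^2),\qquad M(v)=P\sum_{k\ne0}m(k)|\hat v_k|^2.$$

These are the forms $\mathcal J''(h^*)[w,w]$ and $\|w\|_S^2$. We use the same formulas for all $v\in H^1_{per}$, and $Q(\cdot,\cdot)$ denotes the bilinear form. Note that $Q(u',\cdot)=0$, and that $Q\ge0$ on functions of zero mean. By self-adjointness,

$$1-\rho=\min(\underline\theta,\,2-\overline\theta),\qquad\underline\theta=\inf_v\frac{Q(v)}{\min_tM(v-tu')},\qquad\overline\theta=\sup_v\frac{Q(v)}{M(v)},\tag{7}$$

where $v$ has zero mean and $v\notin\mathbb Ru'$.

The slow modes are described by an explicit function. Define

$$\psi=\Psi(p),\qquad\Psi(p)=e^{-p^2}+2p\int_0^pe^{-t^2}dt.$$

The function $\psi$ is even and $P/2$-periodic, and $1\le\psi\le1+\sqrt\pi|p|$. We have $\Psi''=2e^{-p^2}$ and $p\Psi'-\Psi=-e^{-p^2}$. Using (6), we obtain

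$$-\psi''-V\psi=-e^{-p^2}\left(2f(u)^2+V\right)=-\kappa.\tag{8}$$

Since $\psi'=-\Psi'(p)f(u)$ and $\Psi'$ increases from $-\sqrt\pi$ to $\sqrt\pi$, Lemma 4 gives

$$\|\psi\|^2\le CP,\qquad\psi(0)\sim\sqrt\pi\,s,\qquad E:=\|\psi'\|^2\sim\frac{\pi^2}{s}.\tag{9}$$

Let $\mathcal V$ be the space of $v\in H^1_{per}$ with zero mean and $v(0)=v(P/2)$. It is a complement of $\mathbb Ru'$ among the functions of zero mean. Each $v\in\mathcal V$ can be written

$$v=\beta\psi+e,\qquad e(0)=e(P/2)=0.$$

We also introduce the spectral gap

$$\nu=\inf\left\{Q(v)/\|v\|^2:\ \textstyle\int v=\int vu'=0,\ v\neq0\right\}.$$

**Lemma 5.** *For $v=\beta\psi+e\in\mathcal V$,*

$$Q(v)=Q(e)+\beta^2\kappa\int\psi,\qquad Q(e)\ge\tfrac12\|e'\|^2.\tag{10}$$

*Moreover $\nu\asymp P^{-2}$, and $\underline\theta>0$ for every admissible $S$. For the DC algorithm,*

$$\left(CP+\frac{A+\varepsilon P^2}{\nu}\right)^{-1}\le\underline\theta\le\min\left(\frac\nu A,\ \frac{C}{\varepsilon P^4}\right).\tag{11}$$

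*Proof.* By (8), $Q(v,\psi)=0$ and $Q(\psi)=-\kappa\int\psi$. This gives the identity in (10). We have $V\le1$, and $V\le0$ outside the set $\{|u|<1\}$. That set lies within distance $2/s$ of the zeros of $u$. Hence $\int Ve^2\le4s^{-2}\|e'\|^2$, which gives the inequality in (10).

It follows that $\beta^2\le CPQ(v)$. By (9) and the Poincaré inequality,

$$\|v\|^2\le CP^2Q(v),\qquad\|v'\|^2\le CPQ(v)\qquad(v\in\mathcal V).$$

Thus $\nu\ge cP^{-2}$ and $\underline\theta>0$.

Let $\tilde v=v-tu'$ be $L^2$-orthogonal to $u'$. Then $t^2\le\|v\|^2/\|u'\|^2\le CPQ(v)$. Since $\|u''\|\le C$, we get $\|\tilde v'\|^2\le CPQ(v)$. Also $\|\tilde v\|^2\le Q(v)/\nu$. For the DC algorithm,

$$M(\tilde v)\le\|\tilde v'\|^2+(A+\varepsilon P^2)\|\tilde v\|^2,$$

and the lower bound in (11) follows. The bound $\underline\theta\le\nu/A$ follows from $M(v)\ge A\|v\|^2$.

Finally take $v=u$. By parity it is orthogonal to $u'$, both in $L^2$ and for $M$. We have

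$$Q(u)=\int\frac{2u^4}{(1+u^2)^2}\le2P,\qquad\|u\|^2\asymp P^3,\qquad\|h^*\|^2\ge\frac{\|u\|^4}{\|u'\|^2}\ge cP^5.$$

Hence $\nu\le CP^{-2}$. Since $M(u)\ge\varepsilon\|h^*\|^2$, we also get $\underline\theta\le C/(\varepsilon P^4)$. $\square$

The number $\overline\theta$ involves the potential $V$ with the opposite sign. To handle it, we use a truncated form of the classical Riccati substitution.

**Lemma 6.** *Let $R=\ell^{5/4}$ or $R=P/16$. There are smooth $P/2$-periodic functions $g$ and $\zeta$ such that, for all $v\in H^1_{per}$,*

$$\int(v'^2+Vv^2)=\int\left((v'+gv)^2-2g^2v^2+\zeta v^2\right).\tag{12}$$

*The function $g$ is odd, satisfies $|g|\le|u''/u'|$, and vanishes for $2R\le|x|\le P/4$. Moreover*

$$\gamma:=\int_{-P/4}^{P/4}2g^2\sim\frac{\pi}{s^3},\qquad\|\zeta\|_\infty\le\frac{C}{R^2p(2R)^2}.$$

*Proof.* The function $g_0=u''/u'=-f(u)/p$ satisfies $g_0'+g_0^2=-V$. Let $0\le\chi\le1$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set $g=\chi(x/R)g_0$ for $|x|\le P/4$, extend it periodically, and let $\zeta=V+g'+g^2$. An integration by parts gives (12), and Lemma 4(d) gives $\gamma$.

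For $|x|\le P/4$ we have

$$\zeta=(1-\chi)V+(\chi^2-\chi)g_0^2+\chi'g_0/R,$$

which vanishes for $|x|\le R$. For $R\le|x|\le P/4$ we have $|V|\le u^{-2}\le(Rp(2R))^{-2}$. For $R\le|x|\le2R$ we have $|g_0|\le1/(Rp(2R)^2)$. Since $p(2R)\ge c$, the bound on $\zeta$ follows. $\square$

We shall use one more elementary inequality. Let $v$ have its frequencies $k=2\pi j/P$ in a set $I$, and let $\omega>0$ on $I$. Separating even and odd $j$ and applying the Cauchy–Schwarz inequality gives

$$v(x)^2+v(x+P/2)^2\le\max(G_0,G_1)\;P\sum_{k\in I}\omega(k)|\hat v_k|^2,\qquad G_i=\frac2P\sum_{\substack{k\in I\\ j\equiv i\ (\mathrm{mod}\ 2)}}\frac1{\omega(k)}.\tag{13}$$

## 4. Threshold and best rate for the linear DC algorithm

In the rescaled variables, $\Theta=A+\sqrt{2\varepsilon}$. The position of $\overline\theta$ relative to $2$ is decided by the form

$$\mathcal F(w):=2M(v)-Q(v)=\int\left(v'^2+(2A+V)v^2+2\varepsilon w^2\right),\qquad v=w'.$$

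**Proposition 7.** *Fix $\vartheta>0$ and let $P$ be large enough, depending only on $\vartheta$. If $\vartheta>1$ and $\Theta\ge\vartheta\Theta_*$, then $\overline\theta\le2-c_\vartheta$ with $c_\vartheta>0$. If $\vartheta<1$ and $\Theta\le\vartheta\Theta_*$, then $\overline\theta>2$.*

*Proof.* The form $M$ increases with $A$ and $\varepsilon$, while $Q$ does not depend on them. We may therefore assume that $\Theta=\vartheta\Theta_*$. Put

$$\mu=\sqrt{2\Theta}=\frac{\pi\sqrt\vartheta}{2\ell^{3/2}}.$$

Apply Lemma 6 with $R=\ell^{5/4}$. Then $\|\zeta\|_\infty=O(\ell^{-7/2})=o(\mu^2)$ and $R\mu\to0$.

The function $\phi=\exp\int_0^xg$ is $P/2$-periodic, and $|\ln\phi|\le\ln(s/p(2R))=o(1)$. Introduce the variable $y=\int_0^x\phi^{-1}$, whose period is $\tilde P\sim P$. Then

$$w_y=\phi v,\qquad w_{yy}=\phi^2(v'+gv).$$

Define

$$N(w)=\int\left(w_{yy}^2+2Aw_y^2+2\varepsilon w^2\right)dy,\qquad\omega(k)=k^2+2A+\frac{2\varepsilon}{k^2}=\Big(k-\frac{\sqrt{2\varepsilon}}k\Big)^2+\mu^2.$$

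In particular $N(w)\ge\mu^2\int w_y^2\,dy$. By (12), for every $w\in H^2_{per}$,

$$\mathcal F(w)=(1+o(1))N(w)-(1+o(1))\int2g^2w_y^2\,dx.\tag{14}$$

The substitution $t=k-\sqrt{2\varepsilon}/k$ gives $\int_{\mathbb R}dk/\omega=\pi/\mu$. The function $1/\omega$ is bounded by $\mu^{-2}$ and has at most four intervals of monotonicity. So in (13), applied with period $\tilde P$,

$$G_i=\frac1{2\mu}+O\Big(\frac1{P\mu^2}\Big),\qquad\gamma G_i\to\vartheta^{-1/2}\qquad(i=0,1).$$

Integrating (13) against $2g^2dx$ over half a period yields

$$\int2g^2w_y^2\,dx\le(\vartheta^{-1/2}+o(1))N(w).\tag{15}$$

Suppose that $\vartheta>1$. Then (14) and (15) give $\mathcal F\ge c_\vartheta N$. We also have $M(v)\le CN(w)$, because $\|v'\|\le\|v'+gv\|+\|gv\|$. This proves the first claim.

Suppose that $\vartheta<1$. Choose $w$ with zero mean in $y$ and

$$w_y=\sum_{k\in(4\pi/\tilde P)\mathbb Z\setminus\{0\}}\frac{e^{iky}}{\omega(k)}.$$

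Then $w_y$ is $\tilde P/2$-periodic and $2w_y(0)^2=G_0N(w)$. On the support of $g$,

$$|w_y-w_y(0)|^2\le CRN(w)=o(G_0N(w)).$$

So (15) is an asymptotic equality for this $w$, and $\mathcal F(w)<0$. Subtracting from $w$ its mean in $x$ does not increase $\mathcal F$. Hence $\overline\theta>2$. $\square$

We can now state the first two main results, in the original variables.

**Theorem 8.** *Let $0<\eta<1$, and let $\delta/L^2$ be small enough, depending only on $\eta$. The following holds for the one-dimensional algorithm (2), for all $A\ge0$ and $\lambda>0$.*

*(i) If $A+\sqrt{2\delta/\lambda}\ge(1+\eta)\dfrac{\pi^2}{8\ell^3}$, then every $h_0$ in a neighbourhood of $\mathcal C$ generates a sequence that converges geometrically to a minimizer.*

*(ii) If $A+\sqrt{2\delta/\lambda}\le(1-\eta)\dfrac{\pi^2}{8\ell^3}$, then the set of $h_0\in\mathcal H$ for which $(h_n)$ converges is meagre.*

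*Proof.* By (7), Lemma 5 and Proposition 7, we have $\rho<1$ in case (i) and $\rho>1$ in case (ii). Proposition 2 gives both conclusions. $\square$

For the unstabilized scheme $A=0$, the critical time step is therefore asymptotic to $128\,\delta\ell^6/\pi^4$.

**Theorem 9.** *For the one-dimensional algorithm (2), as $\delta/L^2\to0$, we have $\nu\asymp\delta/L^2$ and*

$$\sup_{A\ge0,\ \lambda>0}(1-\rho)\sim\frac{8\ell^3}{\pi^2}\,\nu,\qquad\sup_{A\ge1/8,\ \lambda>0}(1-\rho)\sim8\nu.$$

*In particular, there is an absolute constant $C$ with the following property for small $\delta/L^2$. For every $A\ge0$ and $\lambda>0$, a generic orbit either does not converge, or has a limit $h_\infty$ with*

$$\limsup_{n\to\infty}\|h_n-h_\infty\|_{H^2}^{1/n}\ge1-C\,\frac{\delta\ell^3}{L^2}.$$

*Proof.* Fix a small $\eta>0$. If $\rho<1$, then $\Theta\ge(1-\eta)\Theta_*$ by Proposition 7. So either $A\ge(1-2\eta)\Theta_*$ or $\sqrt{2\varepsilon}\ge\eta\Theta_*$. By (11), in the first case

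$$\underline\theta\le\frac{\nu}{(1-2\eta)\Theta_*}.$$

In the second case $\underline\theta\le C_\eta\ell^6P^{-4}=o(\nu)$.

Conversely, take $A=(1+\eta)\Theta_*$ and $\varepsilon\le P^{-3}$. Then $\underline\theta\sim\nu/A\to0$ by (11), while $2-\overline\theta\ge c_\eta$. Letting $\eta\to0$ gives the first equivalent. The second follows from (11) in the same way, with $A=1/8$. The statement about orbits follows from Proposition 2(b). $\square$

Initial data that depend on one variable keep this property under the two-dimensional algorithm of [7]. The divergent orbits of Theorem 8 and the slow orbits of Theorem 9 therefore also exist in dimension two. We make no claim about generic data or minimizers in that dimension.

## 5. Best rate for an arbitrary Fourier multiplier

We now allow any admissible $S$ in (3). Two further computations are needed. The first gives the least energy of a slow mode with prescribed values at the crest and the trough.

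**Lemma 10.** *The minimum $q$ of $Q(v)$ over all $v=\psi+e\in\mathcal V$ is attained at a $P/2$-periodic function, and*

$$q\sim\frac{16\pi(3+2\sqrt3)}{P}.$$

*Proof.* An integration by parts and (6) give

$$\int\psi=\kappa\left(P+3\|u\|^2\right)\sim\sqrt3\,P.$$

Let $\varphi$ solve $\varphi''+V\varphi=0$ on $[0,P/2]$, with $\varphi(P/4)=1$ and $\varphi'(P/4)=0$. Extend it $P/2$-periodically. On $[0,P/2]$, it is the derivative of the solution with respect to its amplitude, the position of the maximum being fixed. Differentiating the condition that the solution vanishes at distance $P(a)/4$ from its maximum, we find

$$\varphi(0)=sP'(a)/4\sim s\sqrt{\pi/2}.$$

The Wronskian $\varphi'u'-\varphi u''$ is constant on $[0,P/4]$, so $\varphi'(0^+)=f(a)/s$. By (8), we have $(\psi\varphi'-\varphi\psi')'=-\kappa\varphi$. Integrating over $[0,P/4]$ gives

$$\int\varphi=\frac{4\psi(0)\varphi'(0^+)}{\kappa}=\frac{4a\psi(0)}{s}\sim\sqrt2\,P.$$

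Set $e_0=\psi(0)\varphi/\varphi(0)-\psi$. This function vanishes at $0$ and $P/2$, and $\int e_0\sim(2-\sqrt3)P$. Moreover $Q(e_0,e)=\kappa\int e$ for every $e$ that vanishes at these two points.

We minimize $Q(e)$ under the constraint $\int e=-\int\psi$. By the Cauchy–Schwarz inequality, the minimum is attained at a multiple of $e_0$. Using (10), we get

$$q=\kappa\int\psi+\kappa\frac{(\int\psi)^2}{\int e_0}\sim\kappa P\left(\sqrt3+\frac3{2-\sqrt3}\right).$$

Since $\kappa\sim8\pi/P^2$, the lemma follows. $\square$

The second computation concerns the Fourier coefficients of $\psi$. They vanish unless $k\in(4\pi/P)\mathbb Z$.

**Lemma 11.** *For $k\in(4\pi/P)\mathbb Z$ with $0<k\le1$,*

$$|\hat\psi_k|\le\frac{C}{Pk\sqrt{\ln(kP)}},\qquad\text{and}\qquad\hat\psi_k\sim\frac{\sqrt2\,\pi^{3/2}}{Pk\sqrt{\ln(kP)}}\quad\text{as }kP\to\infty.$$

*Proof.* Let $z=-\psi'=\Psi'(p)f(u)$. Then

$$\hat\psi_k=\frac4{Pk}\int_0^{P/4}z(x)\sin(kx)\,dx.$$

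By Lemma 4, $0\le z\le C/(x(1+p))$ on $(0,P/4]$. Also, $z$ is nonincreasing on $[1,P/4]$.

Let $Y\ge1$ satisfy $Y/k\le P/4$. The part $x\le1/(Yk)$ of the integral is at most $C/(Y(1+p(1/k)))$. By the second mean value theorem, the part $x\ge Y/k$ is at most $C/(Y(1+p(Y/k)))$ in modulus. Taking $Y=1$ gives the first claim.

Now fix $Y$ and let $kP\to\infty$. Lemma 4(b) gives

$$z(x)\sim\frac{\sqrt\pi}{x\sqrt{2\ln(kP)}}$$

uniformly for $1/Y\le kx\le Y$. Letting $Y\to\infty$ and using $\int_0^\infty t^{-1}\sin t\,dt=\pi/2$ gives the second claim. $\square$

**Theorem 12.** *In one dimension, as $\delta/L^2\to0$,*

$$\sup_{S\text{ admissible}}\big(1-\rho(S)\big)\sim\frac{8(3+2\sqrt3)}{\pi}\,\frac{\sqrt{\delta\ell}}{L}.$$

*For each fixed $b>1/\sqrt2$, consider the multiplier given in the original variables by*

$$S_b(\xi)=\delta\xi^4+\frac{b\sqrt\delta}{\ell}\,|\xi|^3\sqrt{\ln(L|\xi|)}\;\mathbf 1_{\{\delta\xi^2\le1\}}.$$

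*It achieves at least the fraction $2/(1+\sqrt2\,b)-o(1)$ of this supremum.*

*Proof.* By (9) and Lemma 10, the asserted value is asymptotic to $q/(2E)$. We write $v_{lo}$ and $v_{hi}$ for the parts of $v$ with frequencies $|k|\le1$ and $|k|>1$. The Cauchy–Schwarz inequality gives

$$\|v_{hi}\|_\infty\le C\|v_{hi}'\|.\tag{16}$$

*Step 1: no multiplier does better.* Let $S$ be admissible with $\rho\le1$. Then $Q\le2M$ on functions of zero mean. Let $v=\psi+e$ be the minimizer in Lemma 10. It is $P/2$-periodic, whereas $u'$ changes sign under a shift by $P/2$. So $v$ and $u'$ are $M$-orthogonal, and

$$\underline\theta\le q/M(v).$$

We have $\|e'\|^2\le2q=o(E)$. By Lemma 11, $\|\psi_{lo}'\|^2\le C/\ell=o(E)$. Hence $\|v_{hi}'\|^2\sim E$. By (16) and Lemma 4(d), it follows that $Q(v_{hi})\sim E$.

Now reverse the sign of the high frequencies of $v$. This leaves $M$ unchanged, whatever the multiplier. Since $Q^{1/2}$ is a seminorm on functions of zero mean,

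$$2M(v)=2M(v-2v_{hi})\ge Q(v-2v_{hi})\ge\left(2Q(v_{hi})^{1/2}-q^{1/2}\right)^2=(4+o(1))E.$$

Therefore $1-\rho\le(1+o(1))\,q/(2E)$, uniformly in $S$.

*Step 2: the bound on $\overline\theta$ for $S_b$.* In the rescaled variables, $M(v)=\|v'\|^2+M_0(v)$, where $M_0$ has the symbol

$$m_0(k)=\frac b\ell\,|k|\sqrt{\ln(|k|P)}\;\mathbf 1_{\{|k|\le1\}}.$$

Apply Lemma 6 with $R=P/16$, so that $\int|\zeta|=O(1/P)=o(\gamma)$. For $v$ of zero mean, set

$$X=\|v'+gv\|^2,\qquad D=\int(2g^2+|\zeta|)v^2.$$

By (12),

$$2M(v)-Q(v)\ge X+2M_0(v)-D.$$

We use (13) with $\omega=m_0$ and $I=\{0<|k|\le1\}$. Comparison with an integral gives

$$G_i\sim\frac{2\ell\sqrt{\ln P}}{\pi b},\qquad\text{so}\qquad\gamma G_i\to\frac{\sqrt2}b<2.$$

Applying (13) to $v_{lo}$ and (16) to $v_{hi}$, we obtain

$$D^{1/2}\le\left((\sqrt2/b+o(1))M_0(v)\right)^{1/2}+C\gamma^{1/2}\|v'\|.$$

We also have $\|v'\|\le X^{1/2}+D^{1/2}$ and $\gamma\to0$. It follows that

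$$D\le(1-c_b)\big(X+2M_0(v)\big),\qquad M(v)\le C\big(X+2M_0(v)\big),$$

for some $c_b>0$. Hence $2-\overline\theta$ is bounded below by a positive constant that depends only on $b$.

*Step 3: the bound on $\underline\theta$ for $S_b$.* By Lemma 11,

$$M_0(\psi)\sim\frac{\pi^2b}{\ell}\int_{4\pi/P}^1\frac{dk}{k\sqrt{\ln(kP)}}\sim\sqrt2\,b\,E.$$

Let $v=\beta\psi+e\in\mathcal V$. By the definition of $q$, we have $\beta^2\le Q(v)/q$. Since $m_0(k)\le(bP/\ell)k^2$, (10) gives

$$M(e)\le C_b\,\frac P\ell\,Q(v)=o(E/q)\,Q(v).$$

Here we used $E/q\asymp P/\sqrt\ell$. The triangle inequality for $M^{1/2}$ now gives

$$M(v)\le\left(1+\sqrt2\,b+o(1)\right)\frac Eq\,Q(v).$$

Since $\mathcal V$ is a complement of $\mathbb Ru'$, (7) yields

$$\underline\theta\ge(1-o(1))\,\frac{q}{(1+\sqrt2\,b)E}.$$

By Step 2, the same bound holds for $1-\rho(S_b)$. Letting $b\downarrow1/\sqrt2$ completes the proof. $\square$

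By Proposition 2(a), the rate of $S_b$ also holds for the nonlinear iteration in a neighbourhood of the minimizers.

## 6. Summary and conclusion

We studied the one-dimensional time semidiscrete DC algorithm for small surface diffusion. Near the minimizers, its stabilization can be lowered from $1/8$ to $(1+o(1))\pi^2/(8\ell^3)$ for every time step. When $A+\sqrt{2\delta/\lambda}$ lies below this level, convergence fails for generic data. Tuning the two parameters gains only a factor $\ell^3/\pi^2$ in the local rate. A stabilization that is essentially of order three reduces the local cost per digit from about $L^2/(\delta\ell^3)$ to about $L/\sqrt{\delta\ell}$ iterations. No admissible multiplier has a better linearized rate at leading order.

The convergence statements proved here are local, and the constants are asymptotic. We do not know whether generic orbits converge as soon as the threshold of Theorem 8 is exceeded. The corresponding threshold and rates at the two-dimensional minimizers are not determined here.
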